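# Assigning Reviewers without a Deadline: Constant-Factor Loss for Metric Scores with a Small Load Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference matches all of its papers at once. A journal commits reviewers to each paper on arrival and does without them until their reviews return. We ask how much match quality this costs. We assume Poisson arrivals and *metric scores*: the loss of an assignment, one minus its score, is a fixed power of a distance. Cosine similarity between nonnegative vectors has this form. A review slot that is delayed or left unfilled scores zero.

Given the distribution of papers, we construct a journal policy whose loss is within a constant factor of an optimal conference with the same reviewers and $1+\varepsilon$ times the load. The constant is polynomial in $1/\varepsilon$ and in the number of reviewers per paper. It does not depend on the pool size, the metric, or the distributions of papers and review times. For known time-varying arrivals we prove a similar bound against a clairvoyant policy facing $1+\varepsilon$ times the arrivals. It carries one extra factor, at most the ratio of the longest review time to the mean.

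The conference benchmark also separates existing policies. With one reviewer per paper and loss equal to distance, Greedy has a constant-factor guarantee for load multipliers above 2 and for none below 2. The Whittle index has one for no multiplier. Neither the load margin nor the metric assumption can be removed from the conference bound.

## 1 Introduction

A deadline lets a conference see every paper before it commits any reviewer. A journal gives this up. Its mistakes can also reproduce: a paper sent to a substitute reviewer keeps that reviewer from a later paper, which then needs a substitute of its own.

Gurushankar (2026a) models the journal's problem as online assignment with reusable resources and derives a Whittle index for it. That work proves fluid optimality for independent scores under a global attractor assumption. For general scores it shows that Greedy and the index both have competitive ratio zero. This leaves two questions. Can a journal with a fixed pool of distinct reviewers match nearly as well as a conference? And is there a worst-case measure that tells journal policies apart?

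We answer both for metric scores by measuring the cost of being online in units of load. Suppose the journal receives $\bar D$ papers during an average review. We compare it with a conference that must place $\beta\bar D$ papers on average with the same reviewers. We then ask how large $\beta$ must be before the journal's loss is within a constant factor of the conference's.

This is a demanding comparison. A well-staffed conference may lose something only in exponentially rare events, and the journal must then keep its own loss equally small.

We prove the following.

- **Any $\beta>1$ suffices** (Theorem 1). The bound holds for Poisson arrivals from a known distribution, in every metric space, for every finite pool and every review-time distribution with finite mean. It needs no fluid limit or attractor assumption.
- **The load may vary over time** (Theorem 2). For any known Poisson intensity, we obtain a constant factor against a policy that knows all future arrivals but faces $\beta$ times as many. This constant also depends on the spread of review times.
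- **Greedy and the index need more** (Theorems 3 and 4). With one reviewer per paper and loss equal to distance, Greedy's threshold is $\beta=2$. The Whittle index has no finite threshold.
- **The assumptions are needed** (Theorem 5). The conference bound fails for every online policy at $\beta=1$. Without metric scores it fails at every $\beta$.

Two facts drive the upper bounds. First, chains of displacement die out. Apart from overflow that a group of reviewers would suffer by itself at slightly higher load, each outside assignment to the group displaces less than one of its own. Second, every finite metric has a hierarchy of clusters in which only large clusters are poorly separated. The load margin makes overflow from those clusters exponentially rarer in the journal than in the benchmark.

## 2 Related Work

**Reviewer assignment and reusable resources.** Our model follows Gurushankar (2026a). Gurushankar (2026b) derives an index from a linear program and proves it asymptotically optimal, under a non-degeneracy condition, as reviewers are replicated. For finite pools, competitive guarantees bound the fraction of reward collected and allow requests to be rejected (Dickerson et al. 2021; Cheng 2026). They give no multiplicative bound on loss, since the optimal loss can be arbitrarily close to zero.

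**Online metric matching.** When each server is used once and requests are i.i.d., Gupta et al. (2019) gave a triply logarithmic squared ratio, and constant ratios are now known (Fakcharoenphol, Manurangsi, and Vajanopath 2026; Fan and Kang 2026). Against adversarial requests, a constant ratio is possible with doubled capacities (Kalyanasundaram and Pruhs 2000). Greedy has ratio $k/(k-2)$ with $k\ge3$ times the capacity (Arndt, Ascher, and Pruhs 2023). Theorem 3 is a counterpart of that result for reusable servers, and borrows its alternating paths and geometrically growing distances. Kanoria (2022) studies replenished supply in a cube, where new servers appear at random locations.

Servers that return to fixed locations are classical in emergency dispatch (Carter, Chaiken, and Ignall 1972; Larson 1974). To our knowledge, no constant-factor guarantee with an arbitrarily small load margin was known for a given pool of such servers in a general metric.

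**Techniques.** Rerouting requests by a transportation plan appears in Gupta et al. (2019), and matching a request together with simulated ones appears in Chen et al. (2023). Greedy assignment on a tree goes back to Meyerson, Nanavati, and Poplawski (2006). General tree embeddings lose a logarithmic factor (Fakcharoenphol, Rao, and Talwar 2004). Our hierarchy instead has distortion that depends on cluster size, in the spirit of local embeddings (Abraham, Bartal, and Neiman 2007). Lemma 2 uses the standard coupling of service times by order of admission (Sonderman 1979). The potential in Lemma 3 resembles the implied costs of Kelly (1988).

## 3 Model

Papers and reviewers are points of a separable metric space $(X,d)$ of diameter at most 1. There are $R$ reviewers, and several may share a point. For a fixed $p\ge1$, the score of paper $x$ against reviewer $r$ is
$$s_{x,r}=1-d(x,r)^p.$$
For nonnegative unit vectors, $d(x,r)=\|x-r\|_2/\sqrt2$ and $p=2$ give cosine similarity. This covers one profile vector per reviewer. It does not cover a maximum over several abstracts, which the TMLR dataset of Gurushankar (2026a) uses.

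Papers arrive in continuous time as a Poisson process, as in the load experiments of that work. In a *stationary* instance the rate is $\lambda$ and the papers are i.i.d. from $F$. Each paper has $K\le R$ slots, which must be filled on arrival by distinct free reviewers. If too few are free, the paper joins a first-in-first-out queue.

Each assignment lasts for an independent copy of a positive random variable $D$, which is unknown when the assignment is made. All reviewers start free. Write
$$m=\mathbb E[D]<\infty,\qquad \bar D=\lambda m,\qquad G(u)=\Pr[D>u].$$

A slot filled on arrival has loss $d(x,r)^p$. A slot of a paper that waits has loss 1, so our upper bounds also control waiting. For a policy $\pi$, let $\Lambda_T(\pi)$ be the expected total loss of the papers arriving in $[0,T]$, and let
$$\mathrm{Loss}(\pi)=\limsup_{T\to\infty}\frac{\Lambda_T(\pi)}{\lambda T}.$$

**Definition 1 (Conference).** A conference with multiplier $\beta$ receives a Poisson number of i.i.d. papers from $F$, with mean $\beta\bar D$. It sees them all and gives each reviewer at most one slot. Unfilled slots have loss 1. We write $\mathrm{Conf}(\beta)$ for its expected minimum total loss divided by $\beta\bar D$.

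We regard an unfilled slot as assigned to a symbol $\bot$ at distance 1 from every point.

## 4 The Anchor Policy

The policy first picks a reviewer to serve as the paper's *anchor*, ignoring who is busy. It then searches outward from the anchor through a fixed hierarchy.

**Lemma 1 (Hierarchy).** There are partitions $\mathcal P_L$ of the reviewers, for levels $L=1,\frac14,\frac1{16},\dots$, each refining the previous one and with $\mathcal P_1=\{[R]\}$, such that every $C\in\mathcal P_L$ satisfies:

(i) $C$ has diameter at most $2L$;

(ii) $d(r,r')>L/(4|C|^2)$ for all reviewers $r\in C$ and $r'\notin C$.

The partitions are obtained by cutting edges of a minimum spanning tree.

**Definition 2 (Anchor rule).** An anchor rule draws $h\in[R]\cup\{\bot\}$ independently for each paper, from a distribution determined by the paper and its arrival time. Let $\mu_r$ be the intensity measure of arrival times of papers anchored at $r$. The rule is *$\beta$-feasible* if
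$$\beta K\int_{u<t}G(t-u)\,\mu_r(du)\le1\qquad\text{for all reviewers } r \text{ and all } t.$$
Its *cost* $H$ is the expected sum of $K\,d(x,h)^p$ over the papers arriving in $[0,T]$.

**Definition 3 (Anchor policy).** Rank the reviewers by the finest level at which they share a cluster with the paper's anchor, finest first, with ties in any order. Assign the first $K$ who are free. A paper that is anchored at $\bot$ or leaves the queue takes any $K$ free reviewers.

For a stationary instance we use the *sampled rule*. Add the arriving paper to a simulated conference with multiplier $\beta$, solve it, and take as anchor the occupant of a uniformly random slot of that paper. This rule is $\beta$-feasible and costs $\mathrm{Conf}(\beta)$ per paper.

Any time-invariant $\beta$-feasible rule of no greater cost works equally well. If $F$ has finite support, the cheapest one solves a single transportation problem. By complementary slackness it picks an anchor maximizing $s_{x,r}-c_r$, where $c_r$ is the dual price of reviewer $r$, the index of $\bot$ is 0, and ties follow the primal solution. No matching problem then has to be solved at run time.

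## 5 Theoretical Guarantees on Performance

Fix $\varepsilon\in(0,1]$ and write
$$\Gamma=c_p\,K^{2p+1}\varepsilon^{-(4p+3)},$$
where $c_p$ depends only on $p$. The supplementary material contains every proof.

### Journals against conferences

**Theorem 1.** On every stationary instance, the Anchor policy with the sampled rule for $\beta=1+\varepsilon$ satisfies
$$\mathrm{Loss}(\mathrm{Anchor})\le\Gamma\cdot\mathrm{Conf}(1+\varepsilon).$$

### Rising load

In a *time-varying* instance, papers arrive on $[0,T]$ at a known integrable rate $\lambda(t)$ from known distributions $F_t$. This allows growth, bursts and topic drift.

A *clairvoyant* policy sees all arrivals in advance. On each arrival it fills any subset of the slots with free reviewers and pays 1 for each remaining slot. It learns a paper's review durations only after deciding that paper's assignment. Let $\mathrm{OPT}(\beta)$ be its least expected total loss when the rate is $\beta\lambda(t)$.

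Put $m_w=\mathbb E[\min(D,w)]$ and
$$\kappa=\int \frac{w}{m_w}\,\Pr[D\in dw].$$

**Theorem 2.** Every time-varying instance has an anchor rule for which
$$\Lambda_T(\mathrm{Anchor})\le\kappa\,\Gamma\cdot\mathrm{OPT}(1+\varepsilon).$$
Moreover, $\kappa\le D_{\max}/m$ if $D\le D_{\max}$, and $\kappa\le1+\ln(m/D_{\min})$ if $D\ge D_{\min}>0$.

The resulting policy is online. Its anchor rule simulates an optimal clairvoyant policy, and we make no claim about its running time.

### Greedy and the Whittle index

Greedy assigns the closest free reviewer. The Whittle policy of Gurushankar (2026a) assigns the free reviewer maximizing $s_{x,r}-\bar D\,\mathbb E[(S_r-s_{x,r})^+]$, where $S_r$ is the score of a random paper against $r$. The remaining theorems concern stationary instances and hold for every fixed distribution of $D$.

**Theorem 3 (Greedy).** Let $K=p=1$.

(i) If $\beta>2$, then $\mathrm{Loss}(\mathrm{Greedy})\le\frac{\beta}{\beta-2}\,\mathrm{Conf}(\beta)$ on every instance.

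(ii) If $1\le\beta<2$, then $\mathrm{Loss}(\mathrm{Greedy})/\mathrm{Conf}(\beta)$ is unbounded over instances.

**Theorem 4 (Whittle index).** Let $K=1$. For all $p,\beta\ge1$ there are instances with $\mathrm{Loss}(\mathrm{Whittle})\ge1/4$ and $\mathrm{Conf}(\beta)$ arbitrarily small.

### Limits on every policy

**Theorem 5.** Let $K=1$.

(i) For each $\varepsilon\le1/2$ there is an instance on which every online policy has $\mathrm{Loss}\ge\mathrm{Conf}(1+\varepsilon)/(2\sqrt\varepsilon)$. In particular, no constant factor is possible at $\beta=1$.

(ii) If scores may be arbitrary numbers in $[0,1]$, no constant factor is possible at any $\beta\ge1$.

## 6 Conclusion

For metric scores and Poisson arrivals, removing the deadline costs an arbitrarily small fraction of load and a constant factor in loss. With one reviewer per paper and loss equal to distance, Greedy must give up half the load for a guarantee of the same kind.

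Our constant is large, so the bounds are informative when a conference could match its papers well. We have not tested the policy on data. For $K=p=1$, the best dependence on $\varepsilon$ lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-7}$. We leave open whether $\kappa$ is needed in Theorem 2, and what happens when reviewers may decline.

## Use of AI systems

This paper, including its proofs, was written by Claude.

## References

- Abraham, Bartal, and Neiman. 2007. Local embeddings of metric spaces. *STOC*.
- Arndt, Ascher, and Pruhs. 2023. Resource augmentation analysis of the greedy algorithm for the online transportation problem. arXiv:2307.08832.
- Carter, Chaiken, and Ignall. 1972. Response areas for two emergency units. *Operations Research* 20.
- Chen, Kanoria, Kumar, and Zhang. 2023. Feature-based dynamic matching. *EC*.
- Cheng. 2026. Achieving $1-1/e$ in online matching with unit-capacity reusable resources. arXiv:2611.40846.
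- Dickerson, Sankararaman, Srinivasan, and Xu. 2021. Allocation problems in ride-sharing platforms: online matching with offline reusable resources. *ACM TEAC* 9.
- Fakcharoenphol, Manurangsi, and Vajanopath. 2026. $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159.
- Fakcharoenphol, Rao, and Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS* 69.
- Fan and Kang. 2026. Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856.
- Gupta, Guruganesh, Peng, and Wajc. 2019. Stochastic online metric matching. *ICALP*.
- Gurushankar. 2026a. Assigning reviewers under rising load: a Whittle index for online reviewer assignment.
- Gurushankar. 2026b. Lag: a mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038.
- Kalyanasundaram and Pruhs. 2000. The online transportation problem. *SIAM J. Discrete Math.* 13.
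- Kanoria. 2022. Dynamic spatial matching. *EC*.
- Kelly. 1988. Routing in circuit-switched networks: optimization, shadow prices and decentralization. *Adv. Appl. Probab.* 20.
- Larson. 1974. A hypercube queuing model for facility location and redistricting in urban emergency services. *Comput. Oper. Res.* 1.
- Last and Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- Meyerson, Nanavati, and Poplawski. 2006. Randomized online algorithms for minimum metric bipartite matching. *SODA*.
- Sevastyanov. 1957. An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory Probab. Appl.* 2.
- Sonderman. 1979. Comparing multi-server queues with finite waiting rooms, I and II. *Adv. Appl. Probab.* 11.

---

# Supplementary Material

The constant $c_p$ may change from line to line. We repeatedly use the Mecke formula (Last and Penrose 2017, Theorem 4.1): for a Poisson process $\Pi$ with intensity $\mu$ and any measurable $f\ge0$,
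$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb E f(x,\Pi+x)\,\mu(dx).$$

## 1 Proofs for the Anchor policy

**Proof of Lemma 1.** Take a minimum spanning tree of the reviewers. The *weight* of an edge is its length rounded up to a power of 4, or 0 if its length is 0. We cut edges in stages $L=\frac14,\frac1{16},\dots$ and never restore them. At any moment, the *$w$-component* of a vertex is its component in the forest of uncut edges of weight at most $w$.

At stage $L$, call an uncut edge of weight $w>0$ *cuttable* if, after its removal, both endpoints have $w$-components with at least $\sqrt{L/w}$ vertices. Cut such edges one at a time until none is left. Let $\mathcal P_L$ consist of the components formed by all uncut edges.

*Separation.* We claim that each endpoint of a cut edge of weight $w$ always has a $w$-component of size at least $\sqrt{L/w}$. This holds when the edge is cut, and it persists when $L$ decreases. Suppose another edge $e'$, of weight $w'$, is cut. If the component changes, then $w'\le w$ and the new component contains an endpoint of $e'$. Its size is therefore at least $\sqrt{L/w'}\ge\sqrt{L/w}$, which proves the claim.

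Now let $r\in C\in\mathcal P_L$ and $r'\notin C$. The tree path from $r$ to $r'$ leaves $C$ by a cut edge of some weight $w$. Since the tree is minimal, that edge has length at most $d(r,r')$. Hence $L/|C|^2\le w<4d(r,r')$.

*Diameter.* Consider a path of uncut edges after stage $L$, with largest weight $w>0$. No edge of weight $w$ on it is cuttable, so each has fewer than $\sqrt{L/w}$ vertices of the path on one side. This forces $w\le L/4$. It also shows that all these edges lie in two end segments with fewer than $\sqrt{L/w}$ edges each.

Deleting the two segments removes length at most $2\sqrt{Lw}$ and leaves a path of largest weight at most $w/4$. Repeating, the total length is at most $L(1+\frac12+\frac14+\cdots)=2L$. ∎

We analyze each cluster as a *station* with $k$ seats that serves jobs of a common size $a$. A job *fits* if at least $a$ seats are free. An admitted job holds $a$ seats for independent copies of $D$, drawn after the decision to admit it. The *eager* rule admits every job that fits and rejects the rest.

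**Lemma 2 (Admission).** Fix the release times of the currently occupied seats and a finite sequence of future job arrivals. Let $V$ be the expected number of jobs that the eager rule rejects.

(i) Every admission rule rejects at least $V$ jobs in expectation.

(ii) Suppose one additional job fits and is admitted now. If $V^+$ is the expected number of eager rejections afterwards, then $V\le V^+\le V+1$.

**Proof.** Compare two stations with the same initial seats. The first is eager and is offered every job that the second is offered. In both, give the $i$th admitted job the $i$th tuple of one i.i.d. sequence of durations. This preserves the law of each station.

We claim that the first makes its $i$th admission no later, in the order of jobs, than the second. Consider the job at which the second makes its $i$th admission. By induction the first has already made $i-1$. If it has made exactly $i-1$, each of them began no later than its counterpart, so the first has no more occupied seats. The job therefore fits and is admitted.

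The claim gives (i). Offering the additional job only to the first station gives $V^+\le V+1$. Finally, a station without the additional job can pretend that it is present and act eagerly. This rule rejects $V^+$ jobs in expectation, so (i) gives $V\le V^+$. ∎

**Lemma 3 (Displacement).** Papers arrive at an initially empty station during $[0,T]$ as a Poisson process, each bringing the same number of jobs. For $\gamma\ge1$, let $V(\gamma)$ be the expected number of eager rejections when the intensity is multiplied by $\gamma$.

Run the station at the original intensity under any online rule. The rule may admit some of each paper's jobs on arrival, and may admit *extra* jobs that fit at other times. Let $N$ be the number of extra jobs admitted in $[0,T]$. Let $\ell_j$ be the number of jobs of paper $j$ for which there is no room when it arrives. Then
$$\gamma\,\mathbb E\sum_j\ell_j\le V(\gamma)+\mathbb E[N].$$

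**Proof.** Generate a *test stream* with $\gamma$ times the intensity, and declare each of its papers real independently with probability $1/\gamma$. The rule sees only real papers. Define $\ell_j$ for every test paper from the actual occupancy just before it arrives.

Condition on the test stream. Reveal each paper's coin when it arrives and each duration when it is drawn. Let $\Phi$ be the expected number of jobs that the eager rule would reject from the remaining test papers, starting from the current release times. Initially $\Phi$ has mean $V(\gamma)$, and finally $\Phi=0$. It changes only at test papers and extra admissions.

Just before test paper $j$, the value of $\Phi$ is $\ell_j$ plus its expected value after admitting all jobs of $j$ that fit. The actual rule admits at most that many, and none if $j$ is not real. By Lemma 2(ii), admitting fewer cannot increase the expected value of $\Phi$. So $\Phi$ falls by at least $\ell_j$ in conditional expectation, whether or not $j$ is real.

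By the same lemma, each extra admission raises $\Phi$ by at most 1 in conditional expectation. Summing the changes gives
$$\mathbb E\sum_{j\text{ test}}\ell_j\le V(\gamma)+\mathbb E[N].$$
Since $\ell_j$ is independent of the coin of paper $j$, the left side equals $\gamma\,\mathbb E\sum_{j\text{ real}}\ell_j$. ∎

We use two kinds of station. The station of a cluster $C$ has $|C|$ seats, and each paper anchored in $C$ brings $K$ jobs of size 1. The station of the pool has $R$ seats, and every paper brings one job of size $K$. Write $V_C(\cdot)$ and $V_*(\cdot)$ for their expected numbers of eager rejections.

**Lemma 4 (Reduction to isolated clusters).** Let $\gamma\in(1,2]$ and $\delta=\gamma-1$. For any anchor rule,
$$\Lambda_T(\mathrm{Anchor})\le\frac{c_p}{\delta}\Big(H+\frac K\delta V_*(\gamma)+\sum_{L<1}L^p\sum_{C\in\mathcal P_L}V_C(\gamma)\Big).$$

**Proof.** Let $Q$ be the number of papers that wait. In the pool station, $\sum_j\ell_j=Q$ and the extra jobs are papers leaving the queue. Lemma 3 gives $\gamma\,\mathbb EQ\le V_*(\gamma)+\mathbb EQ$, so $\mathbb EQ\le V_*(\gamma)/\delta$.

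Among papers that do not wait and are not anchored at $\bot$, let $Y_L$ count the slots filled outside the anchor's cluster in $\mathcal P_L$. The policy exhausts a cluster before leaving it, so such a paper contributes exactly its value of $\ell_j$ in that cluster's station.

Every extra job at a station of level $L$ is a slot counted by $Y_L$, a slot of a paper that waited, or a slot anchored at $\bot$. There are at most $H$ of the last kind in expectation. Summing Lemma 3 over $C\in\mathcal P_L$ and cancelling $\mathbb EY_L$ gives
$$\delta\,\mathbb EY_L\le\sum_{C\in\mathcal P_L}V_C(\gamma)+K\,\mathbb EQ+H.$$

If $L$ is the largest level separating an anchor $h$ from a reviewer $r$, then $d(h,r)\le8L$ by Lemma 1(i). If no level separates them, then $d(h,r)=0$. Since $d(x,r)^p\le2^{p-1}(d(x,h)^p+d(h,r)^p)$,
$$\Lambda_T\le K\,\mathbb EQ+2^{p-1}\Big(H+\sum_{L<1}(8L)^p\,\mathbb EY_L\Big).$$
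Substituting the two bounds and using $\sum_{L<1}L^p\le1/3$ proves the lemma. ∎

## 2 Proofs of the constant-factor bounds

Set $\beta=1+\varepsilon$ and
$$\gamma=\beta^{1/3},\qquad\delta=\gamma-1,\qquad\theta=\frac{\ln\gamma}K,\qquad\eta=\frac{\ln\gamma-1+1/\gamma}K.$$
By concavity in $\varepsilon$, we have $\delta\ge1-1/\gamma\ge\varepsilon/5$. The inequality $-\ln(1-u)-u\ge u^2/2$ then gives $\eta\ge\varepsilon^2/(50K)$. Also $\eta\le\min(\theta,\delta,1/K)$. It therefore suffices to prove both theorems with $c_p\delta^{-1}\eta^{-2p-1}$ in place of $\Gamma$.

**Lemma 5 (Load margin).** Let $Z=\sum_{i=1}^K iN_i$, where the $N_i$ are independent Poisson variables with means $\nu_i$. Define $Z'$ likewise with means $\gamma\nu_i$, and suppose $\mathbb EZ'\le k$. For every nonnegative nondecreasing $f$,
$$\mathbb E\big[f(Z)\,e^{\theta(Z-k)+\eta k}\big]\le\mathbb Ef(Z').$$

**Proof.** Reweighting by $e^{\theta Z}/\mathbb Ee^{\theta Z}$ multiplies $\nu_i$ by $e^{\theta i}\le\gamma$. Hence $\mathbb E[f(Z)e^{\theta Z}]\le\mathbb Ee^{\theta Z}\cdot\mathbb Ef(Z')$. By convexity, $e^{\theta i}-1\le(\gamma-1)i/K$, so
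$$\ln\mathbb Ee^{\theta Z}=\sum_i\nu_i(e^{\theta i}-1)\le\frac{(\gamma-1)k}{\gamma K}=(\theta-\eta)k.\qquad∎$$

**Lemma 6 (Charging).** Let $C_L(h)$ be the cluster of reviewer $h$ in $\mathcal P_L$. For every $\tau\in[R]\cup\{\bot\}$,
$$\sum_{L<1:\ \tau\notin C_L(h)}L^p\,e^{-\eta|C_L(h)|/2}\le c_p\,\eta^{-2p}\,d(h,\tau)^p.$$

**Proof.** If $\tau=\bot$, the sum is at most $1/3$. If $d(h,\tau)=0$, it is empty. Otherwise put $L_0=16\,d(h,\tau)/\eta^2$. By Lemma 1(ii), each term is at most $L^pe^{-\sqrt{L/L_0}}$. The sum of this expression over all powers of 4 is at most $c_pL_0^p$. ∎

**Proof of Theorem 1.** If $K\gamma^2\bar D>R$, the conference leaves at least $K\beta\bar D(1-1/\gamma)$ slots unfilled in expectation. Then $\mathrm{Conf}(\beta)\ge K\varepsilon/5$, and the theorem follows from $\mathrm{Loss}\le K$. So assume $K\gamma^2\bar D\le R$.

*The sampled rule.* Solve simulated conferences with ties broken symmetrically among papers. By the Mecke formula, $H=\lambda T\,\mathrm{Conf}(\beta)$. By the same formula, $\beta K\bar D\Pr[h=r]$ is the probability that the conference uses $r$. This is at most 1, so the rule is $\beta$-feasible.

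*One station.* Consider the station of a cluster or of the pool. Let it have $k$ seats and receive papers at rate $\lambda'$ in the original stream. In both cases $K\gamma^2\lambda'm\le k$.

Run it eagerly at rate $\gamma\lambda'$, and draw a duration for every slot, admitted or not. Let $Z_t$ count the slots that arrived before $t$ and whose durations have not expired. The occupancy is at most $Z_t$, so
$$V(\gamma)\le\gamma\lambda'\int_0^T\mathbb E(Z_t+K-k)^+\,dt.$$

A paper of age $u$ contributes $\mathrm{Bin}(K,G(u))$ to $Z_t$. Replace this by $K\cdot\mathrm{Bernoulli}(G(u))$, one paper at a time. This keeps the mean and moves all mass to the endpoints, so it cannot decrease the expectation of a convex function. The number of contributing papers is then Poisson with mean at most $\gamma\lambda'm$.

Let $Z=Kn$, where $n$ is Poisson with mean $\gamma\lambda'm$. Using $\mathbb E[nf(n)]=\mathbb E[n]\,\mathbb Ef(n+1)$,
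$$K\,V(\gamma)\le K\gamma\lambda'T\,\mathbb E(Z+K-k)^+=\frac Tm\,\mathbb E\big[Z(Z-k)^+\big].$$
For $z\ge k$ we have $z\le\frac2\eta e^{\eta z/2}\le\frac2\eta e^{-\eta k/2}e^{\theta(z-k)+\eta k}$. Apply Lemma 5 with $f(z)=(z-k)^+$, and then raise the multiplier from $\gamma^2$ to $\beta$. This gives
$$K\,V(\gamma)\le\frac{2T}{\eta m}\,e^{-\eta k/2}\,\mathbb E(Z''-k)^+,\tag{1}$$
where $Z''$ is $K$ times a Poisson variable with mean $\beta\lambda'm$.

*Comparison with the conference.* For the pool, $(Z''-R)^+$ is at most the number of unfilled conference slots. So (1) gives
$$K\,V_*(\gamma)\le\frac{2\beta}{\eta}\,\lambda T\,\mathrm{Conf}(\beta).$$

For the clusters, draw a conference and give its papers independent anchors. For each slot, let $h$ be its paper's anchor and $\tau$ its optimal assignment. If $Z''_C$ slots are anchored in $C$, at least $(Z''_C-|C|)^+$ of them have $\tau\notin C$. By (1) and Lemma 6,
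$$\sum_{L<1}L^p\sum_{C\in\mathcal P_L}V_C(\gamma)\le c_p\,\eta^{-2p-1}\,\frac Tm\,\mathbb E\sum_{\text{slots}:\,h\ne\bot}d(h,\tau)^p.$$
By the triangle inequality through the paper, the last expectation is at most $2^p\beta\bar D\,\mathrm{Conf}(\beta)$.

All three terms in the parentheses of Lemma 4 are thus at most $c_p\eta^{-2p-1}\lambda T\,\mathrm{Conf}(\beta)$. Dividing by $\lambda T$ finishes the proof. ∎

**Proof of Theorem 2.** Fix an optimal clairvoyant policy $\pi^*$ for multiplier $\beta$. One exists by backward induction on each finite arrival sequence.

*The anchor rule.* Insert the arriving paper, at its arrival time, into an independent sample of the stream with multiplier $\beta$. Simulate $\pi^*$ with fresh durations, and take the occupant of a uniformly random slot of the inserted paper.

By the Mecke formula, $\beta H=\mathrm{OPT}(\beta)$. Since a duration is independent of the decision that starts it,
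$$\beta K\int_{u<t}G(t-u)\,\mu_r(du)=\Pr[\,r\text{ is busy at time }t\text{ under }\pi^*\,]\le1.$$
So the rule is $\beta$-feasible.

*A lower bound on $\pi^*$.* Give the papers seen by $\pi^*$ independent anchors. The slots that are anchored in $C$ and filled inside $C$ define an admission rule for the station of $C$. By Lemma 2(i), the expected number of slots anchored in $C$ and not filled there is at least $V_C(\beta)$.

Likewise, the completely filled papers define an admission rule for the pool. Restricting it to a random substream with multiplier $\gamma$ gives $V_*(\gamma)\le\mathrm{OPT}(\beta)$.

*One station.* Fix $C$, and put $k=|C|$ and $\mu_C=\sum_{r\in C}\mu_r$. Define $Z_t$ as in the previous proof. For a multiplier $b$, let $U(b)$ be the expected number of papers anchored in $C$ that find $Z_t>k-K$ on arrival:
$$U(b)=b\int\Pr\nolimits_b[Z_t>k-K]\,\mu_C(dt).$$
Only these papers can have jobs rejected, so $V_C(\gamma)\le K\,U(\gamma)$.

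Grouping papers by their number of unexpired slots shows that $Z_t$ has the form required by Lemma 5. By feasibility, its mean is at most $k$ when $b\le\beta$. Apply the lemma to the indicator of $z>k-K$, and use $e^{\theta K}=\gamma$. This gives
$$\Pr\nolimits_\gamma[Z_t>k-K]\le\gamma e^{-\eta k}\Pr\nolimits_\beta[Z_t>k-K],$$
and hence $U(\gamma)\le e^{-\eta k}U(\beta)$.

Next we bound $U(\beta)$ in terms of $V_C(\beta)$. A paper counted by $U(\beta)$ either has a job rejected by the eager rule or arrives within the duration drawn for an earlier rejected job. A job's rejection is independent of its own duration and of later arrivals. Therefore
$$U(\beta)\le(1+A)\,V_C(\beta),\qquad A=\sup_t\mathbb E\big[\beta\mu_C((t,t+D])\big].$$

To bound $A$, sum the feasibility inequalities over $C$ and integrate over times in $(t,t+2w]$. Each arrival in $(t,t+w]$ receives weight at least $\int_0^wG=m_w$. Thus $\beta K\mu_C((t,t+w])\,m_w\le2wk$, and $A\le2k\kappa/K$. Since $\kappa\ge1$ and $K\le1/\eta$,
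$$V_C(\gamma)\le(K+2k\kappa)\,e^{-\eta k}\,V_C(\beta)\le\frac{5\kappa}\eta\,e^{-\eta k/2}\,V_C(\beta).$$

*Summing.* Let $\tau$ be the assignment of a slot under $\pi^*$. The last inequality, the lower bound on $\pi^*$, and Lemma 6 give
$$\sum_{L<1}L^p\sum_{C\in\mathcal P_L}V_C(\gamma)\le c_p\,\kappa\,\eta^{-2p-1}\,\mathbb E\sum_{\text{slots}:\,h\ne\bot}d(h,\tau)^p.$$
The expectation is at most $2^{p-1}(\beta H+\mathrm{OPT}(\beta))=2^p\,\mathrm{OPT}(\beta)$. Lemma 4 now gives the bound on $\Lambda_T$.

*Bounds on $\kappa$.* The function $\varphi(w)=w/m_w$ is nondecreasing, because $m_w$ is concave and vanishes at 0. So $\kappa\le D_{\max}/m$. If $D\ge D_{\min}$, then $\varphi(D_{\min})=1$ and $\varphi'(w)\le1/m_w$ almost everywhere. Hence
$$\kappa\le1+\int_{D_{\min}}^\infty\frac{G(w)}{m_w}\,dw=1+\ln\frac m{D_{\min}}.\qquad∎$$

## 3 Proofs for Greedy and the lower bounds

**Proof of Theorem 3(i).** Draw each paper's duration when it arrives, and fix a time $t$. Let $A$ be the set of earlier papers whose arrival time plus duration exceeds $t$. This is a Poisson sample from $F$ with mean size at most $\bar D$. It contains every paper under review at time $t$ that did not wait.

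Let $A'$ be an independent Poisson sample with mean size $(\beta-1)\bar D$. Let $\tau$ be an optimal conference assignment of $A\cup A'$. Its expected total loss is at most $\beta\bar D\,\mathrm{Conf}(\beta)$.

From each $x\in A'$, walk to $\tau(x)$, then to the paper $y$ that currently holds this reviewer, then to $\tau(y)$, and so on. Stop at a free reviewer, at $\bot$, or at a paper that waited. Both assignments are matchings, and no paper of $A'$ holds a reviewer. So these paths are finite and share no edge.

Let $\phi_t(x)\le1$ be the loss that Greedy would incur if $x$ arrived at time $t$. It is at most the sum of the losses along the path of $x$. If the path ends at a free reviewer, this is the triangle inequality. Otherwise the path contains a loss equal to 1. Summing over $A'$ gives
$$(\beta-1)\bar D\,\mathbb E\phi_t(x)\le\beta\bar D\,\mathrm{Conf}(\beta)+\mathbb E\sum_{y\text{ under review at }t}\mathrm{loss}(y).$$

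Integrate over $[0,T]$. The left side becomes $(\beta-1)m\Lambda_T$. The last term becomes at most $m\Lambda_T$, since a paper's loss is independent of its own duration. Thus $(\beta-2)\Lambda_T\le\beta\lambda T\,\mathrm{Conf}(\beta)$. ∎

**Proof of Theorem 3(ii).** Scale time so that $m=1$. Choose $g\in(1,2)$ and $\alpha\in(0,1)$ such that $\alpha^2/\beta$ is rational and $g\alpha^2/\beta>1$. Fix a depth $n$.

*The instance.* Take a rooted tree of depth $n$. Each node at depth $i<n$ has $B_i$ children, at distance $g^{i+1}$. Papers arrive at each node of depth $i$ at rate $\nu_i$. The root has no reviewers, and each node of depth $i\ge1$ has $k_i$. We require
$$\nu_i=\alpha k_i/\beta\quad(i\ge1),\qquad B_ik_{i+1}=\alpha\nu_i\quad(i<n).$$
The parameters are chosen in the order $k_n,B_{n-1},\dots,B_0$, with each $B_i$ divisible enough to make the $k_i$ integers. The total arrival rate at depth $i$ is $\nu_0(\alpha^2/\beta)^i$.

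Attach a reserve of at least $\beta\nu_0$ reviewers at distance 2 from the root. The diameter is at most $\Delta=2+2\sum_{i=1}^ng^i$. We state losses before dividing all distances by $\Delta$.

*The conference.* Send root papers to the reserve and all other papers to their own node, leaving any excess unfilled. Each node has at least as many reviewers available as its mean number of papers, and these means grow with $k_n$. The expected unfilled fraction therefore tends to 0 as $k_n\to\infty$, uniformly in the $B_i$. Fix $k_n$ so that the expected total loss is at most $2\beta\nu_0+\nu_0\le5\nu_0$.

*Greedy.* Call a node *blocked* if every reviewer at it and at its ancestors is busy. Let $u$ have depth $i<n$. Apart from those at $u$ and its ancestors, the reviewers closest to $u$ are at its children. Indeed, a path that turns downward at depth $j<i$ has length at least $g^{j+1}+\sum_{l=j+1}^ig^l$. This exceeds $g^{i+1}$ because $g<2$. The reserve is also farther than $g^{i+1}$, because $2>g$.

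View the reviewers at the children of $u$ as a station with $k=\alpha\nu_i$ seats, fed by the papers of $u$. All other assignments to these reviewers are extra jobs. Greedy admits each paper of $u$ that fits and arrives while $u$ is blocked. Let $e(u)$ be the expected fraction of $[0,T]$ during which $u$ is not blocked. By Lemma 3 with $\gamma=1$, the expected number of admissions is at least
$$\nu_iT-\nu_iT\,e(u)-\mathbb E\sum_j\ell_j+\mathbb EN\ \ge\ \nu_iT-V(1)-\nu_iT\,e(u).$$

We now use Erlang's formula, which holds for every duration distribution (Sevastyanov 1957). It says that $\nu_i-V(1)/T$ tends to the mean of a Poisson variable with parameter $\nu_i$, conditioned to be at most $k$. Below $k$, the probabilities of that variable fall by a factor of at least $1/\alpha$ at each step down. Its mean is thus at least $k-\alpha/(1-\alpha)$. By Little's law, the station has on average at most $\alpha/(1-\alpha)+\nu_ie(u)+o(1)$ free seats.

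A child of $u$ is blocked whenever $u$ is blocked and the child has no free reviewer. Let $e_i$ be the limit superior, as $T\to\infty$, of the average of $e(u)$ over depth $i$. Then $e_0=0$ and
$$e_{i+1}\le\Big(1+\frac{k_{i+1}}\alpha\Big)e_i+\frac\alpha{(1-\alpha)B_i}.$$
In the resulting bound on $e_n$, the coefficient of $1/B_i$ depends only on parameters chosen before $B_i$. We can therefore arrange that $e_n\le1/2$.

A paper arriving at a blocked leaf loses at least $g^n$. So Greedy loses at least $\frac12\nu_0(g\alpha^2/\beta)^n$ per unit time, and
$$\frac{\mathrm{Loss}(\mathrm{Greedy})}{\mathrm{Conf}(\beta)}\ge\frac1{10}\Big(\frac{g\alpha^2}\beta\Big)^n.$$
This is unbounded in $n$. ∎

**Proof of Theorem 4.** Let $\bar D\ge4$ and $\xi=4/\bar D$. Take points $u,v,w$ with $d(u,v)^p=\xi$ and $d(u,w)=d(v,w)=1$. Papers arrive at $u$ and $v$ with equal probability. Place $\lceil2\beta\bar D\rceil$ reviewers at each of $v$ and $w$.

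For a paper at $u$, a reviewer at $w$ has index 0, while a reviewer at $v$ has index $1-\xi-\bar D\xi/2<0$. The paper therefore has loss 1 whenever some reviewer at $w$ is free. At most $\bar D$ reviewers are busy on average, so this happens at least half the time. Hence $\mathrm{Loss}(\mathrm{Whittle})\ge1/4$.

The conference can send every paper to $v$ and leave any excess unfilled. This gives $\mathrm{Conf}(\beta)\le\xi+(\beta\bar D)^{-1/2}$, which tends to 0 as $\bar D\to\infty$. ∎

**Proof of Theorem 5.** In both constructions $\bar D<R$. The queue is then stable, and under every policy the long-run average number of busy reviewers is $\bar D$.

For (i), take any number $M$ of points at mutual distance 1, each with $k=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ reviewers. Let $F$ be uniform on these points, and let $\bar D=Mk/(1+\varepsilon)$. On average at most $\varepsilon kM\le M/2$ reviewers are free. An arriving paper thus finds none at its own point with probability at least $1/2$, so $\mathrm{Loss}\ge1/2$.

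On the other hand,
$$\mathrm{Conf}(1+\varepsilon)\le\frac{\mathbb E(\mathrm{Poisson}(k)-k)^+}{k}\le\frac1{2\sqrt k}\le\sqrt\varepsilon.$$
The claim about $\beta=1$ follows because $\mathrm{Conf}(1)\le(1+\varepsilon)\,\mathrm{Conf}(1+\varepsilon)$.

For (ii), let $R=\lceil2\beta\bar D\rceil$ and fix $\xi\in(0,1)$. With probability $1-\xi$, a paper scores 1 against everyone. Otherwise it is *specialized*: it scores 1 against one uniformly random reviewer and 0 against the rest. That reviewer is busy with long-run probability $\bar D/R$, so every online policy has $\mathrm{Loss}\ge\xi\bar D/R$.

The conference serves specialized papers first. It loses only when two of them need the same reviewer or when there are more than $R$ papers. Hence
$$\mathrm{Conf}(\beta)\le\xi^2\beta\bar D/R+(\beta\bar D)^{-1/2}.$$
Letting $\bar D\to\infty$ and then $\xi\to0$ makes the ratio unbounded. ∎
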